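# Asymptotically Optimal Model Selection in Nonparametric Instrumental Variables Models with Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the joint choice of the number $J$ of series terms and the number $K$ of instruments in sieve two-stage least squares. We give a feasible Mallows-type criterion and prove that the loss of the selected estimator, divided by the smallest loss among the candidates, tends to one. The operator is unknown, the errors may be heteroskedastic, and $K/J$ may grow like a power of $n$. We assume sub-Gaussian errors, a joint density bounded above and below, a two-sided link condition, and nested sieves with restrictions on the candidates. For mildly ill-posed problems and dyadic $(J,K)$, we determine how many instruments the search can include. Let $K_J^*=nJ/(\tau_J^2\log\log n)$, where $\tau_J$ measures ill-posedness. Optimality holds uniformly over outcome distributions if $K=o(K_J^*)$. If $K$ ranges up to a diverging multiple of $K_J^*$, no estimator is uniformly within a constant factor of the best candidate.

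Keywords: Asymptotic optimality, Ill-posed inverse problem, Mallows criterion, Many instruments, Series estimation

JEL Classification: C14, C26, C52.

## 1 Introduction

A series estimator of a structural function requires two choices: how many terms approximate the function, and how many instruments enter the first stage. Ideally the data would make both choices as well as an oracle who sees the estimation error of every candidate. We ask when this is possible in the model

$$y_i=g(x_i)+e_i,\qquad \mathrm E(e_i|z_i)=0. \tag{1.1}$$

Liu and Tao (2016) posed this problem. Their Theorem 1 states that a penalized sum of squared residuals attains the oracle loss asymptotically, for homoskedastic errors and $K=O(J)$. Two assumptions of that theorem are incompatible, however, and the criterion can have a diverging loss ratio (Section 3.1). A different criterion is needed even for $K=O(J)$.

We make three contributions. All use sub-Gaussian errors, a joint density bounded above and below, a two-sided link condition, and nested sieves of restricted growth.

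First, we prove that a feasible criterion has loss ratio tending to one under an explicit condition on the candidate set (Theorem 1). It uses the full sample, allows heteroskedasticity, and needs no knowledge of the operator's singular functions. The result covers the many-instrument range, where the endogeneity bias of two-stage least squares is of first order.

Second, we locate the limit of oracle selection for mildly ill-posed problems and dyadic candidates (Theorem 2). Uniformly optimal selection is possible below

$$K_J^*=\frac{nJ}{\tau_J^2\log\log n}$$

and impossible above it, in order of magnitude. The impossibility holds in every design satisfying our conditions and applies to every estimator, including model averages.

Third, we show that the larger search is useful. When confounding is absent or sufficiently smooth, and for a range of smoothness of $g$, the selected estimator beats every candidate with $K=O(J)$ by a power of $n$ (Corollary 3).

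We turn to earlier work. Loss optimality of the Mallows criterion in regression is due to Li (1987), and Andrews (1991) treats heteroskedasticity. Cavalier, Golubev, Picard, and Tsybakov (2002) obtain sharp oracle inequalities for inverse problems with a known operator. Comparing each candidate with an unbiased pilot, as we do, is the idea of the subspace information criterion of Sugiyama and Ogawa (2001). Here the pilot is biased, and all the smoothing matrices are correlated with the errors.

In nonparametric IV models, Loubes and Marteau (2009) and Johannes and Schwarz (2011) select the dimension when the eigenfunctions are known. Horowitz (2014) comes within a logarithmic factor of the optimal asymptotic risk. Asin and Johannes (2016) prove an oracle bound up to a constant, with unknown eigenfunctions and $K=J$. Chen, Christensen, and Kankanala (2025) obtain adaptive sup-norm rates. Li et al. (2024) and Tan and Syrgkanis (2026) give rate guarantees for data-driven Tikhonov estimators. These results do not give a loss ratio of one or a comparison with many-instrument candidates.

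For a fixed number of regressors, Donald and Newey (2001) choose $K$ by a higher-order mean squared error. The drift of two-stage least squares toward least squares as $K$ grows is classical; see Bekker (1994). DiTraglia (2016) and Hansen (2017) trade endogeneity bias against variance in parametric models. Our iterated logarithm arises from a mixture over scales, as in Spokoiny's (1996) work on adaptive testing.

Section 2 describes the estimators. Section 3 gives the criterion and its optimality. Section 4 treats the limit on the number of instruments, and Section 5 concludes. All proofs are in the Appendix.

Notation: $\|\cdot\|$ is the Euclidean, spectral, or population $L^2$ norm, and $\|\cdot\|_F$ is the Frobenius norm. For an $n$-vector, or a function evaluated on the sample, $\|h\|_n^2=h'h/n$. The positive constants $c,C$ may change between uses and depend only on the constants in the assumptions. We write w.p.a.1 for "with probability approaching one" and put $\ell_n=\log\log n$.

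## 2 Nonparametric IV Model and Sieve Approximation

Let $p_1=1,p_2,\dots$ be a complete orthonormal system in $L^2(x)$, and let $q_1,q_2,\dots$ be orthonormal in $L^2(z)$. Our procedures depend only on the nested spans, so the normalization need not be known. Write $p^J$ and $q^K$ for the vectors of the first $J$ and $K$ functions. Let $\mathcal G_J$ be the span of $p^J$, and let $r_J$ be $g$ minus its projection on $\mathcal G_J$. Let $\Pi_K$ be the projection on the span of $q^K$, and put $Th(z)=\mathrm E(h(x)|z)$.

The matrices $\mathcal X_J$ and $\mathcal Z_K$ have rows $p^J(x_i)'$ and $q^K(z_i)'$, and $P_K$ projects on the columns of $\mathcal Z_K$. A model is a pair $m=(J,K)$ in a nonempty deterministic set $\mathcal M_n$. Its estimator is sieve two-stage least squares, with fitted values

$$\hat g_m=\mathcal X_J\hat\beta_m=\hat D_my,\qquad \hat D_m=\mathcal X_J(\mathcal X_J'P_K\mathcal X_J)^-\mathcal X_J'P_K .$$

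Let $\mathrm E_Z$ denote expectation given $Z=(z_1,\dots,z_n)$, and define

$$\beta_m=(\mathrm E_Z\mathcal X_J'P_K\mathcal X_J)^-\,\mathrm E_Z\mathcal X_J'P_Ky,\qquad b_m=\|g-p^{J\prime}\beta_m\|,$$

$$V_m=\sum_{j\le J}\frac1{n\tau_j^{-2}+K},\qquad R_n(m)=b_m^2+V_m .$$

The numbers $\tau_j$ are specified in Assumption 2. We will show that $R_n(m)$ is the order of the loss. Once $K$ exceeds $n/\tau_J^2$, further instruments reduce the variance $V_m$ much as a ridge penalty would. They can also increase $b_m$, which contains the endogeneity bias.

## 3 Model Selection

### 3.1 Loss Function and Selection Criterion

The loss is $L_n(m)=\|\hat g_m-g\|_n^2$. Liu and Tao (2016) minimize

$$\|y-\hat g_m\|_n^2+2\sigma^2\rho_{mn}^{-1}\sqrt{JK}/n, \tag{3.1}$$

where $\rho_{mn}$ is the smallest singular value of $\mathrm E(p^Jq^{K\prime})$. Their Assumption 3(v), used in their proof, requires $\rho_{mn}^{-1}J/n\to\infty$. Since $\sup_x\|p^J(x)\|^2\ge J$, their Assumption 4(i) implies $\rho_{mn}^{-1}\sqrt{J/n}\to0$, and hence $\rho_{mn}^{-1}J/n\to0$. The criterion itself also has a defect: the residual sum of squares rewards closeness to $\mathrm E(y|x)$, which is not $g$.

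**Proposition 1.** *There are a fixed distribution with $\mathrm E(e^2|z)=\sigma^2$ and two nested candidates, satisfying Assumptions 1–4 below, such that the minimizer $\check m$ of (3.1) has $L_n(\check m)/\min_mL_n(m)\xrightarrow{p}\infty$.*

We measure fit against a pilot instead. Take a model $(\bar J,\bar K)$ with $\bar J$ larger than every candidate $J$ and $\bar K=\kappa\bar J$ for a fixed integer $\kappa\ge1$. Let $\tilde g=\tilde Dy$ be its fit, $\tilde e=y-\tilde g$, and $\hat\Omega=\mathrm{diag}(\tilde e_i^2)$. Our criterion is

$$C_n(m)=\|\hat g_m-\tilde g\|_n^2+2\,\mathrm{pen}(m),\qquad \mathrm{pen}(m)=\frac1n\mathrm{tr}(\hat D_m\hat\Omega\tilde D'). \tag{3.2}$$

The penalty estimates the covariance between the candidate and the pilot. Candidates may use far more instruments than the pilot does.

### 3.2 Asymptotic Optimality

The distribution may change with $n$, provided the constants below do not. Define

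$$\zeta=\max\Big\{\sup_x\|p^{\bar J}(x)\|,\ \sup_z\|q^{\bar K}(z)\|\Big\},\qquad \delta_n=\zeta^2\tau_{\bar J}/\sqrt n .$$

**Assumption 1.** *(i) The observations are i.i.d. and satisfy (1.1). (ii) The law of $(x,z)$ has a density $\omega$ with respect to the product of its marginals, and $c\le\omega\le C$. (iii) $\mathrm E(\exp(e^2/C)|x,z)\le2$ and $\mathrm{Var}(e|x,z)\ge c$. (iv) $\|g\|\le C$ and $\|r_{\bar J}\|_\infty\le C$.*

**Assumption 2.** *There are $1=\tau_1\le\tau_2\le\cdots$ such that, for every $J$ and $h=\sum_{j\le J}h_jp_j$,*

$$c\sum_j\tau_j^{-2}h_j^2\le\|\Pi_{\kappa J}Th\|^2\le\|Th\|^2\le C\sum_j\tau_j^{-2}h_j^2 .$$

Assumption 1 allows heteroskedasticity and imposes no approximation rate on $g$. Its tail condition is stronger than the moment condition of Liu and Tao, and part (ii) excludes regressors that are their own instruments.

Assumption 2 is a two-sided link condition, as in Chen and Reiss (2011), together with adequacy of the first $\kappa J$ instruments. It does not make $T$ diagonal. It implies that $\rho_{mn}^{-1}$, for $K\ge\kappa J$, and the sieve measure of ill-posedness are of order $\tau_J$. We call the problem mildly ill-posed if $\tau_j=j^a$. Assumption 1(ii) then forces $a>1/2$; see (A.1).

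**Assumption 3.** *(i) $\delta_n(\log n)^k\to0$ for every $k$. (ii) Every candidate has $\kappa J\le K\le n$, and $\max_{\mathcal M_n}\tau_J/\tau_{\bar J}\to0$. (iii) W.p.a.1, $\mathrm{rank}(\mathcal Z_K)\ge cK$ for all $K\le n$.*

If $\zeta^2=O(\bar J)$, part (i) holds whenever $\bar J\tau_{\bar J}\le n^\gamma$ with $\gamma<1/2$. Part (iii) holds almost surely for polynomials or cosines in a continuously distributed scalar instrument on $[0,1]$. We impose no condition on the leverages of the candidates.

**Assumption 4.** *Let $N_J$ be the number of candidates with at most $J$ series terms. Then*

$$\eta_n=\max_{m\in\mathcal M_n}\frac{\tau_J^2\log(1+N_J)}{n(\|r_J\|^2+V_m)}\to0 .$$

One coefficient of $g$ at frequency $J$ can be estimated with variance of order $\tau_J^2/n$. Assumption 4 asks that each candidate's risk exceed this amount, with an allowance for multiple comparisons.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\hat m$ minimize (3.2) over $\mathcal M_n$.*

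*(a) We have*

$$\frac{L_n(\hat m)}{\min_{m\in\mathcal M_n}L_n(m)}\xrightarrow{p}1 .$$

*The same holds if both minimizations are over a nonempty data-dependent subset of $\mathcal M_n$.*

*(b) W.p.a.1, $cR_n(m)\le L_n(m)\le CR_n(m)$ for all $m\in\mathcal M_n$.*

With many instruments, the leading noise in $\hat g_m$ is quadratic in the first-stage and structural errors. The error of the criterion is therefore cubic, and the usual bounds for linear and quadratic forms do not suffice.

To give primitive cases, define the dyadic grid

$$\mathcal D_n(t)=\Big\{(J,K)\text{ powers of two}:\ \log n\le J\le\frac{\bar J}{\log n},\quad \kappa J\le K\le\frac{t\,nJ}{\tau_J^2\ell_n}\Big\}.$$

**Corollary 1.** *Under Assumptions 1–3, Assumption 4 and hence Theorem 1 hold in each of the following cases, where $a>0$ and $t_n\to0$.*

*(i) $\tau_j=j^a$ and $\mathcal M_n\subseteq\mathcal D_n(t_n)$.*

*(ii) $\tau_j=j^a$, and $\mathcal M_n$ is any set of pairs with $\min J/\log n\to\infty$ and $K\le t_nnJ/(\tau_J^2\log n)$.*

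*(iii) The distribution is fixed, $g$ lies in no $\mathcal G_J$, all candidates have $K\le CJ$, and either $\tau_j=j^a$ or $\tau_j\asymp\exp(aj^\iota)$ with $0<\iota<1$.*

*(iv) $\tau_j\asymp\exp(aj^\iota)$ with $\iota>0$, and $\|r_J\|\ge cJ^{-s}$ for some $s$ and all $J$.*

Case (iii) is the range of $K$ considered by Liu and Tao. Case (iv) allows every $K$ up to $n$.

### 3.3 Implementation

The criterion has no unknown parameter, but the pilot dimension and the grid depend on $\tau_J$. Liu and Tao (2016, Section 3.3) ask whether optimality survives a data-driven candidate set. For (3.2) it does. Let $\hat\tau_J^2$ be the largest eigenvalue of $(\mathcal X_J'P_{\kappa J}\mathcal X_J)^{-1}\mathcal X_J'\mathcal X_J$, or infinity if the inverse does not exist.

**Corollary 2.** *Let Assumptions 1, 2, and 3(iii) hold with $\tau_j=j^a$ and $a$ unknown. For all powers of two $J$, suppose that $\|r_J\|_\infty\le C$ and that $\|p^J(x)\|^2$ and $\|q^{\kappa J}(z)\|^2$ are at most $CJ$. Fix $\gamma\in(0,1/2)$ and $t_n\to0$ with $t_n\ge1/\log n$. Take $\bar J$ to be the smallest power of two with $J\hat\tau_J>n^\gamma$, and form $\mathcal D_n(t_n)$ with $\hat\tau_J$ in place of $\tau_J$. Then the loss ratio over this set tends to one in probability.*

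## 4 Many Instruments

### 4.1 The Limit of Optimal Selection

Corollary 1(i) cannot be extended by any method. Fix a law of $(x,z)$, and let $\mathcal P_n$ consist of the distributions

$$y=g(x)+\varphi(x)-T\varphi(z)+\epsilon,\qquad g,\varphi\in\mathcal G_{\bar J},\quad\|g\|_\infty,\|\varphi\|_\infty\le1,$$

where $\epsilon$ is standard normal and independent of $(x,z)$. They satisfy Assumption 1(i), (iii), and (iv) with common constants.

**Theorem 2.** *Let the law of $(x,z)$ and the bases satisfy Assumptions 1(ii), 2, 3(i), and 3(iii), with $\tau_j=j^a$ and $\bar J\ge n^\gamma$ for some $\gamma>0$.*

*(a) If $t_n\to0$ and $\mathcal M_n=\mathcal D_n(t_n)$ is nonempty, then for every $u>0$,*

$$\inf_{\mathbb P\in\mathcal P_n}\mathbb P\Big\{L_n(\hat m)\le(1+u)\min_{\mathcal D_n(t_n)}L_n(m)\Big\}\to1 .$$

*(b) There is $c_0>0$ such that, for every fixed $t\ge1$ and every sequence of estimators $\check g$,*

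$$\limsup_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P_n}\mathbb P\Big\{\|\check g-g\|_n^2\le c_0t\min_{\mathcal D_n(t)}L_n(m)\Big\}\le\frac12 .$$

*The estimators may use the law of $(x,z)$.*

The grids increase with $t$. Hence, if $K$ ranges up to a diverging multiple of $K_J^*$, no constant factor is uniformly attainable. Part (b) concerns uniform validity: its unfavorable distribution changes with $n$.

The reason for (b) is as follows. A many-instrument candidate estimates high-frequency components of $\mathrm E(y|x)$ accurately. The oracle knows whether such a component belongs to $g$ or to the confounder. Beyond $K_J^*$, the instruments cannot settle this question at all scales at once.

### 4.2 The Gain from Many Instruments

**Corollary 3.** *Let a fixed distribution satisfy Assumptions 1–3 with $\tau_j=j^a$, $\|r_J\|\asymp J^{-s}$, and $\bar J\ge n^{1/(2s+2a)}\log n$. Suppose that either $\mathrm E(e|x,z)=0$, or*

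$$s\le a-\tfrac12\quad\text{and}\quad\sup_z\sum_j\tau_j^2\{\mathrm E(p_j(x)e|z)\}^2\le C. \tag{4.1}$$

*Let $\mathcal M_n=\mathcal D_n(t_n)$ with $t_n\to0$ and $t_n\ge1/\log n$. Then*

$$L_n(\hat m)=O_p\big(\{\ell_n/(nt_n)\}^{2s/(2s+2a)}\big).$$

*In contrast, w.p.a.1 every pair with $J\le\bar J/\log n$ and $\kappa J\le K\le CJ$ has loss at least $cn^{-2s/(2s+2a+1)}$.*

When $\zeta^2=O(\bar J)$, a suitable $\bar J$ exists for $s>1$. Condition (4.1) permits endogeneity that does not vanish. For example, $\mathrm E(e|x,z)=p_2(x)/\omega(x,z)$ satisfies its second part and gives $\mathrm E(e|x)=p_2(x)$. The researcher need not know whether these conditions hold. The faster rate does not contradict minimax lower bounds, which range over all confounders.

## 5 Conclusion

Under Assumptions 1–4, the criterion (3.2) selects both parameters with an asymptotic loss ratio of one. For mildly ill-posed problems and dyadic grids, the limit of uniformly optimal selection is $K\asymp nJ/(\tau_J^2\log\log n)$.

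Two questions remain. For the grid of all integer pairs, our positive result has $\log n$ where the lower bound has $\log\log n$. Also, although the lower bound covers averaging estimators, we have not proved optimality relative to the best average.

## Appendix

Appendix A proves the main results, and Appendix B proves the lemmas. We first fix notation for both.

Write $\mathcal X=\mathcal X_{\bar J}$, $\bar P=P_{\bar K}$, $\hat Q=\mathcal X'\mathcal X/n$, $\Lambda=\mathrm{diag}(\tau_j^{-1})_{j\le\bar J}$, and $\bar r=\|r_{\bar J}\|$. Note that $\zeta^2\ge\bar K\ge\bar J$. Decompose $\mathcal X=F+U$, where $F=\mathrm E_Z\mathcal X$ has rows $f(z_i)'$ and $U$ has rows $u_i'$. Put $\Sigma_i=\mathrm E_Zu_iu_i'$. A subscript $J$ restricts to the first $J$ basis functions, and $J$-vectors are padded with zeros when needed.

Assumption 1(ii) gives

$$c\,\mathrm{diag}(0,1,\dots,1)\preceq\Sigma_i\preceq CI,\quad \|f(z)\|\le C,\quad\|Th\|_\infty\le C\|h\|,\quad\sum_j\tau_j^{-2}\le C. \tag{A.1}$$

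The first bound uses $\mathrm{Var}(h|z)=\min_b\int(h-b)^2\omega\,d\mathbb P_x$. The second is Bessel's inequality for $\omega(\cdot,z)$, and the third is Cauchy–Schwarz. The last follows from Bessel's inequality and $\tau_j^{-2}\le C\|Tp_j\|^2$. The first also gives $\|\mathrm{Cov}(p^J(x),\xi|z)\|^2\le C\,\mathrm E(\xi^2|z)$ for any scalar $\xi$.

On the sample, write $g=\mathcal X\theta+r$, where $r$ holds the values of $r_{\bar J}$. Put $v=\mathrm E_Zr$ and $\varepsilon=e+r-v$, so that

$$y=\mathcal X\theta+v+\varepsilon .$$

The $\varepsilon_i$ are centered given $z_i$ and uniformly sub-Gaussian given $(x_i,z_i)$.

For a given $m$, we abbreviate $P=P_K$, $b=b_m$, $V=V_m$, and $R=R_n(m)$. Put $\alpha=K/n$ and $\lambda=(\tau_J^{-2}+\alpha)^{-1}$. For large $n$,

$$\lambda\le\min(\tau_J^2,\ 1/\alpha,\ nV),\qquad\sqrt\lambda\,(\zeta+\sqrt K)\le2\sqrt n,\qquad \bar r\le\|r_J\|\le b. \tag{A.2}$$

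Define $\hat H=\mathcal X_J'P\mathcal X_J/n$ and

$$H=\mathrm E_Z\hat H=\frac1nF_J'PF_J+\frac1n\sum_iP_{ii}\Sigma_{iJ}.$$

With $\pi_i=\mathrm E_Zu_{iJ}\varepsilon_i$, the centered version of $\mathcal X_J'P\varepsilon/n$ is $W=W_1+W_2+W_3$, where

$$nW_1=F_J'P\varepsilon,\qquad nW_2=\sum_iP_{ii}(u_{iJ}\varepsilon_i-\pi_i),\qquad nW_3=\sum_{i\ne l}P_{il}u_{lJ}\varepsilon_i .$$

Put $S=H^{-1}W$ and $S_j=H^{-1}W_j$. Let $A=(F'\bar PF)^{-1}F'\bar P$, let $A_{(J)}$ be its first $J$ rows, and let $A_i$ be column $i$ of $A_{(J)}$. If $\mathrm E_k$ integrates out $(x_k,y_k)$ given $Z$, define

$$\Upsilon_m=\sum_k(\mathrm E_kS)'A_k\varepsilon_k .$$

Conditional arguments are made on the event of Lemma 1. Write $|Y|_\nu=(\mathrm E_Z\|Y\|^\nu)^{1/\nu}$ and $\nu_*=(\log n)^3$. The relation $Y\lessapprox w$ means that, for some constant $k$, w.p.a.1 $Y\le(\log n)^kw$ for all models simultaneously. There are at most $n^2$ models, so a bound of this form on $|Y|_{\nu_*}$ suffices. All $o_p$ terms are uniform in $m$.

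We use three standard tools.

**(T1)** Let $\xi$ have independent, centered, uniformly sub-Gaussian coordinates, let $G$ be fixed, and let $\nu\ge1$. With probability at least $1-2e^{-\nu}$,
$$\big|\|G\xi\|^2-\mathrm E\|G\xi\|^2\big|\le C(\sqrt\nu\|G\|\|G\|_F+\nu\|G\|^2).$$
Consequently, $(\mathrm E\|G\xi\|^\nu)^{1/\nu}\le C(\|G\|_F+\sqrt\nu\|G\|)$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(T2)** Let $Y_i$ be independent centered matrices of dimensions at most $n$. Suppose that $\|Y_i\|\le\sigma_1$ and that $\|\sum\mathrm EY_iY_i'\|$ and $\|\sum\mathrm EY_i'Y_i\|$ are at most $\sigma_2^2$. Then $(\mathrm E\|\sum Y_i\|^\nu)^{1/\nu}\le C(\nu+\log n)(\sigma_1+\sigma_2)$. This follows by integrating the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). In particular, $\|\hat Q-I\|\lessapprox\zeta/\sqrt n$.

**(T3)** Let $\mathcal I$ contain each index independently with probability $1/2$. Then $\sum_{i\ne l}Y_{il}=4\mathrm E_{\mathcal I}\sum_{i\in\mathcal I,l\notin\mathcal I}Y_{il}$. By Minkowski's inequality, it suffices to bound moments for each fixed $\mathcal I$; see Vershynin (2018, Section 6.1). We write $1_{\mathcal I}$ for the coordinate projection.

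## A Proofs of main results

**Proof of Theorem 1:** Choose $s_n\to\infty$ with $s_n\le\log n$ and $\bar\eta_n=s_n\eta_n\to0$. Put $\nu_m=s_n\log(1+N_J)$, which lies in $[2,\nu_*]$ for large $n$. Ordering the candidates by $J$ gives the first of the bounds

$$\sum_me^{-\nu_m}\le\sum_{k\ge1}(1+k)^{-s_n}\to0,\qquad\frac{\nu_m\tau_J^2}n\le\bar\eta_nR, \tag{A.3}$$

and Assumption 4 gives the second. By Markov's inequality, any family $Y_m$ therefore satisfies $\|Y_m\|\le3|Y_m|_{\nu_m}$ for all $m$, w.p.a.1.

We first prove (b). Lemma 3(ii) gives

$$|S_j|_{\nu_m}\le C(\sqrt V+\sqrt{\nu_m\lambda/n})\le C\sqrt V+C\sqrt{\bar\eta_nR}. \tag{A.4}$$

Together with Lemma 3(iii), this yields

$$\|\hat\beta_m-\beta_m\|\le C\sqrt V+o_p(\sqrt R). \tag{A.5}$$

By Chebyshev's inequality, $\|\mathcal X'r/n\|=O_p(\zeta\bar r/\sqrt n)$ and $\|r\|_n^2-\bar r^2=O_p(\bar r/\sqrt n)$. Since $\|\hat Q-I\|=o_p(1)$ and $\min_mnR\to\infty$, expanding the loss gives

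$$L_n(m)=\|\hat\beta_m-\theta\|^2+\bar r^2+o_p(R).$$

We have $b^2=\|\beta_m-\theta\|^2+\bar r^2$. Thus (A.5) implies $L_n(m)\le CR$ and

$$b^2\le CL_n(m)+CV+o_p(R). \tag{A.6}$$

Now condition on all $(x_i,z_i)$ and put $e_i^\circ=e_i-\mathrm E(e_i|x_i,z_i)$. Then $\hat g_m-g=h+\hat D_me^\circ$ for a fixed vector $h$. By (T1), outside an event of probability $Ce^{-\nu_m}$,

$$\|h\|^2+2h'\hat D_me^\circ\ge\|h\|^2-C\sqrt{\nu_m}\|h\|\|\hat D_m\|\ge-C\nu_m\|\hat D_m\|^2,$$

$$\|\hat D_me^\circ\|^2\ge c\|\hat D_m\|_F^2-C\nu_m\|\hat D_m\|^2 .$$

Since $\hat D_m\hat D_m'=\mathcal X_J\hat H^{-1}\mathcal X_J'/n$, Lemmas 1(ii) and 3(i) give $\|\hat D_m\|_F^2\ge cnV$ and $\|\hat D_m\|^2\le C\lambda$. Hence $L_n(m)\ge cV-C\bar\eta_nR$ for all $m$, w.p.a.1. With (A.6), this proves (b).

We next bound $\Upsilon_m$. Each summand of $S_j$ involves $o_j$ observations, where $o_1=o_2=1$ and $o_3=2$, and is centered in each of them. Thus $\mathrm E_k$ deletes exactly the summands involving $k$. Let $S_j^{\mathcal I}$ be the conditional expectation of $S_j$ given $Z$ and the observations outside $\mathcal I$. It consists of the summands with no index in $\mathcal I$. Therefore

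$$\Upsilon_m=\sum_{j=1}^32^{o_j+1}\,\mathrm E_{\mathcal I}\big[(S_j^{\mathcal I})'A_{(J)}1_{\mathcal I}\varepsilon\big].$$

For fixed $\mathcal I$, the vectors $S_j^{\mathcal I}$ and $1_{\mathcal I}\varepsilon$ are independent given $Z$. Also $|S_j^{\mathcal I}|_\nu\le|S_j|_\nu$ by Jensen's inequality, and $\|A_{(J)}\|\le C\tau_J/\sqrt n$ by Lemma 4. By (T1), (A.3), and (A.4),

$$|\Upsilon_m|_{\nu_m}\le C\sqrt{\nu_m\tau_J^2/n}\sum_j|S_j|_{\nu_m}\le C\sqrt{\bar\eta_n}\,R .$$

Hence $\Upsilon_m=o_p(R)$.

We now prove (a). Expanding the squares gives

$$C_n(m)-L_n(m)=\|\tilde g\|_n^2-\|g\|_n^2-2\Xi_m,\qquad\Xi_m=\hat\beta_m'\mathcal X'(\tilde g-g)/n-\mathrm{pen}(m).$$

By Lemmas 4 and 5, with $\chi$ as in Lemma 4,

$$\Xi_m=\beta_m'A\varepsilon+\hat\beta_m'\chi+o_p(R).$$

Let $m_0=(J_0,K_0)$ minimize $R_n$, so that $m_0$ is a function of $Z$. Put $J^+=\max(J,J_0)$ and $\nu^+=\max(\nu_m,\nu_{m_0})$. Both $\tau_J$ and $N_J$ are nondecreasing, so (A.3) gives $\nu^+\tau_{J^+}^2/n\le\bar\eta_nR_n(m)$.

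The vectors $\beta_m-\beta_{m_0}$ and $\hat\beta_m-\hat\beta_{m_0}$ vanish beyond coordinate $J^+$, and w.p.a.1 their norms are at most $C\sqrt{R_n(m)}$. By (T1), Lemma 4, and Assumption 3(ii),

$$|(\beta_m-\beta_{m_0})'A\varepsilon|_{\nu_m}\le C\sqrt{\bar\eta_n}\,R_n(m),$$

$$|(\hat\beta_m-\hat\beta_{m_0})'\chi|\le\sqrt{R_n(m)}\ \tau_{J^+}\,O_p(n^{-1/2}+\bar r/\tau_{\bar J})=o_p(R_n(m)).$$

Thus $\Xi_m-\Xi_{m_0}=o_p(R_n(m))$. By (b),

$$\vartheta_n=\max_m\frac{|C_n(m)-L_n(m)-C_n(m_0)+L_n(m_0)|}{L_n(m)}\xrightarrow{p}0 .$$

Whenever $C_n(\hat m)\le C_n(m)$, we have $(1-\vartheta_n)L_n(\hat m)\le(1+\vartheta_n)L_n(m)$. This proves (a) for $\mathcal M_n$ and all its subsets. ■

**Proof of Corollary 1:** If $\tau_j=j^a$, the terms with $j\ge J/2$ show that $V\asymp J\lambda/n$. Hence

$$\frac{\tau_J^2}{nV}\asymp\frac1J+\frac{K\tau_J^2}{nJ}. \tag{A.7}$$

Cases (i) and (ii) follow because $\log(1+N_J)$ is at most $C\ell_n$ and $C\log n$, respectively.

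In (iii), set $\iota=0$ in the polynomial case. Since $K\tau_J^2/n\to0$, we have $nV\asymp\sum_{j\le J}\tau_j^2\ge cJ^{1-\iota}\tau_J^2$. Also $N_J\le CJ^2$. The ratio in Assumption 4 is therefore at most $CJ^{\iota-1}\log(1+J)$, which is small for large $J$. For each fixed $J$ it tends to zero because $\|r_J\|>0$.

In (iv), $\bar J$ is at most a power of $\log n$. Hence $\eta_n\le\delta_n^2(\log n)^k$ for some $k$. ■

**Proof of Corollary 2:** Choose $\gamma'\in(\gamma,1/2)$ and a power of two $J^\dagger\asymp n^{\gamma'/(1+a)}$. As a pilot dimension, $J^\dagger$ satisfies Assumption 3(i). Lemmas 1(ii) and 3(i) and (T2) give $c\tau_J\le\hat\tau_J\le C\tau_J$ for all $J\le J^\dagger$, w.p.a.1.

On this event, $\bar J$ belongs to a deterministic set of boundedly many powers of two of order $n^{\gamma/(1+a)}$. For each of these values, the estimated grid is a nonempty subset of $\mathcal D_n(Ct_n)$. Apply Corollary 1(i) and the subset statement of Theorem 1(a) to each value. ■

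**Proof of Theorem 2:** Part (a) is Corollary 1(i) along an arbitrary sequence of distributions in $\mathcal P_n$.

For (b), we first construct the distributions. Fix a power of two $M\ge8t$. Take powers of two $J_1<\dots<J_{k_n}$ in $[n^{\gamma/2},\bar J/\log n]$ with $J_{k+1}=MJ_k$ and $k_n$ of order $\log n$. Let $K_k$ be the largest value with $m_k=(J_k,K_k)\in\mathcal D_n(t)$. It exists for large $n$, and $K_k\le n$ because $a>1/2$. Define the linear map

$$d_k(h)=\frac1n\sum_i(P_{K_k})_{ii}\,\mathrm{Cov}(p^{J_k}(x_i),h(x_i)|z_i).$$

It satisfies $\|d_k(h)\|\le C(K_k/n)\|h\|$. Choose successively $h_l\in\mathcal G_{J_l}$, orthogonal to $\mathcal G_{J_l/2}$, such that

$$\mathrm E\,d_k(h_l)=0\ \text{ and }\ \langle Th_k,Th_l\rangle=0\quad(k<l),\qquad\|h_l\|^2=c_1J_l^{2a}\ell_n/n .$$

This is possible because there are at most $J_l/2+\sum_{k<l}(J_k+1)<J_l$ linear constraints. By Assumption 2, we can fix $c_1$, independent of $t$, so that $n\|Th_l\|^2\le\ell_n/2$. Moreover, $\sum_l\|h_l\|_\infty\le C\delta_n\sqrt{\ell_n}\to0$.

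Let $\mathbb P_0$ have $(g,\varphi)=(0,\sum_lh_l)$, and let $\mathbb P_k$ have $(g,\varphi)=(h_k,\sum_{l\ne k}h_l)$. All belong to $\mathcal P_n$ for large $n$.

We next show that $\mathbb P_0$ cannot be distinguished from the average of the $\mathbb P_k$. The conditional means of $y$ under $\mathbb P_k$ and $\mathbb P_0$ differ by $Th_k(z)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the sample likelihood ratios $\mathcal L_k$ satisfy, under $\mathbb P_0$,

$$\mathrm E\mathcal L_k\mathcal L_l=\big(\mathrm Ee^{Th_k(z)Th_l(z)}\big)^n\le\exp\big(n\langle Th_k,Th_l\rangle+n\|Th_k\|^2\|Th_l\|_\infty^2\big).$$

The last term in the exponent is $O(\ell_n^2\delta_n^2)$. Therefore

$$\mathrm E\Big(k_n^{-1}\sum_k\mathcal L_k\Big)^2\le(1+o(1))\big(1+\sqrt{\log n}/k_n\big)\to1 .$$

The total variation distance between $\mathbb P_0$ and $k_n^{-1}\sum_k\mathbb P_k$ thus tends to zero.

To bound the oracle loss, we need the variance of $d_k(h)$. A leverage $P_{ll}$ is the supremum of $\phi(z_l)^2/\sum_i\phi(z_i)^2$ over $\phi$ in the span of the instruments. Deleting observation $i$ therefore cannot lower any other leverage. It also cannot raise the rank, so the other leverages increase by at most $P_{ii}$ in total. Hence the deletion changes $nd_k(h)$ by at most $CP_{ii}\|h\|$ in norm.

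The Efron–Stein inequality states that $\mathrm{Var}(\Phi)\le\sum_i\mathrm E(\Phi-\Phi_i)^2$ whenever $\Phi_i$ does not depend on observation $i$ (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). Applying it to each coordinate and using $\sum_iP_{ii}^2\le K_k$ gives

$$\mathrm E\|d_k(h)-\mathrm Ed_k(h)\|^2\le CK_k\|h\|^2/n^2 .$$

Under $\mathbb P_k$, we have $r_{J_k}=0$, and model $m_k$ has $\|H^{-1}\|\le Cn/K_k$. Apply Lemma 1(iii), splitting $\varphi$ into the terms with $l<k$ and those with $l>k$. This gives

$$b_{m_k}\le C\sum_{l<k}\|h_l\|+O_p(K_k^{-1/2})\le C\|h_k\|/\sqrt t+o_p\big(\sqrt{J_k/K_k}\big).$$

Also $V_{m_k}\le J_k/K_k\le C\|h_k\|^2/t$. By (A.7), the singleton $\{m_k\}$ satisfies Assumption 4. Theorem 1(b), applied along an arbitrary sequence of indices $k$, gives

$$\min_k\mathbb P_k\{L_n(m_k)\le C_1\|h_k\|^2/t\}\to1,$$

where $C_1$ does not depend on $t$.

Under $\mathbb P_0$, use the smallest pair in $\mathcal D_n(t)$, which has $J\asymp K\asymp\log n$. As a singleton it also satisfies Assumption 4. By Lemma 1(iii) and Theorem 1(b), its loss is $O_p((\log n)^{2a+1}/n)=o_p(\|h_1\|^2)$.

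Finally, set $c_0=1/(16C_1)$. Let $\mathcal E$ be the event in (b), and let $\mathcal A=\{\|\check g\|_n\ge\|h_1\|/2\}$. By (T2), $\|h_k\|_n\ge\frac34\|h_k\|$ for all $k$, w.p.a.1. Under $\mathbb P_k$, the event $\mathcal E$ implies $\|\check g-h_k\|_n\le\|h_k\|/4$ outside a set of vanishing probability. Hence $\mathbb P_k(\mathcal E)\le\mathbb P_k(\mathcal A)+o(1)$ uniformly in $k$. Likewise, $\mathbb P_0(\mathcal E)\le\mathbb P_0(\mathcal A^c)+o(1)$. The total variation bound now gives

$$\mathbb P_0(\mathcal E)+k_n^{-1}\sum_k\mathbb P_k(\mathcal E)\le1+o(1),$$

which proves (b). ■

**Proof of Corollary 3:** Let $J$ be the largest power of two not exceeding $(nt_n/\ell_n)^{1/(2s+2a)}$, and take the largest $K$ allowed in the grid. Then $V\le J/K\le CJ^{-2s}$.

If $\mathrm E(e|x,z)=0$, the vector $d$ of Lemma 1(iii) vanishes. Under (4.1),

$$\|H^{-1}d\|^2\le C\lambda\|\Lambda_J^{-1}d\|^2\le C\lambda\alpha^2\le C\alpha\le CJ^{1-2a}\le CJ^{-2s}.$$

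In both cases $R\le CJ^{-2s}$, and Corollary 1(i) gives the upper bound. For pairs with $K\le CJ$, Corollary 1(iii) and Theorem 1(b) give $L_n(m)\ge c(J^{-2s}+J^{2a+1}/n)\ge cn^{-2s/(2s+2a+1)}$. ■

**Proof of Proposition 1:** Let $x$ and $z$ be uniform on $[0,1]$, with $q_1=1$ and $p_j(x)=q_j(x)=\sqrt2\cos((j-1)\pi x)$ for $j\ge2$. Set

$$\omega(x,z)=1+\sum_{j\ge2}\frac{p_j(x)p_j(z)}{4j^2},\qquad g=\sum_{j\ge2}j^{-2}p_j,$$

$$y=Tg(z)+\{2-\mathrm{Var}(g(x)|z)\}^{1/2}\epsilon,$$

with $\epsilon$ independent standard normal. Then $\|g\|_\infty<1$, $\mathrm E(e|z)=0$, and $\mathrm E(e^2|z)=2$. Take $\tau_j=j^2$, $\kappa=1$, $\bar J=\lceil n^{1/7}\rceil$, and the candidates $J=K\in\{\lceil\log n\rceil,\lceil n^{1/8}\rceil\}$. Assumptions 1–3 hold, and Corollary 1(iii) gives Assumption 4.

Since $T$ is diagonal, $\mathcal Z_J'(y-\mathcal X_J\theta_J)/n$ is centered and has norm $O_p(\sqrt{J/n})$. The matrix $\mathcal Z_J'\mathcal X_J/n$ is within $O_p(J/\sqrt n)=o_p(J^{-2})$ of its mean. Hence $\|\hat\beta_m-\theta_J\|=O_p(J^{5/2}/\sqrt n)=O_p(n^{-3/16})$. The penalty in (3.1) is $O(J^3/n)$, so (3.1) equals

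$$\mathrm Ey^2+\sum_{j=2}^J\Big(1-\frac1{8j^4}\Big)j^{-4}+O_p(n^{-3/16}).$$

The smaller model is thus selected w.p.a.1. Its loss is at least $c(\log n)^{-3}$, while the larger model has loss $O_p(n^{-3/8})$. ■

## B Supplementary lemmas and their proofs

Throughout, Assumptions 1, 2, 3(i), and 3(iii) hold, and pairs satisfy $J\le\bar J$ and $\kappa J\le K\le n$. Lemmas 3(iii) and 5 concern $m\in\mathcal M_n$ and also use $\tau_J^2/n\le R$, which follows from Assumption 4 for large $n$.

**Lemma 1.** *W.p.a.1, $Z$ is such that the following hold for all pairs.*

*(i) $c\Lambda_J^2\preceq F_J'PF_J/n\preceq F_J'F_J/n\preceq C\Lambda_J^2$, $\ \max_i\bar P_{ii}\le2\zeta^2/n$, and $\|v\|_n\le C\bar r/\tau_{\bar J}$.*

*(ii) $c(\Lambda_J^2+\alpha I)\preceq H\preceq C(\Lambda_J^2+\alpha I)$. Thus $\|H^{-1}\|\le C\lambda$ and $\mathrm{tr}H^{-1}\asymp nV$.*

*(iii) $b\le C\|r_J\|+\|H^{-1}d\|$, where $d=n^{-1}\sum_iP_{ii}\mathrm E(p^J(x_i)e_i|z_i)$ and $\|d\|\le C\alpha$.*

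*(iv) The vector $\mu=\mathrm E_Z(y-\mathcal X_J\beta_m)$ satisfies $\lambda\|P\mu\|_n^2\le C(b^2+b)$.*

**Proof of Lemma 1:** Stack $q^{\bar K}(z)$ and $\Lambda^{-1}f(z)$. The resulting vector has squared norm at most $\zeta^2+C\tau_{\bar J}^2$, and its second moment matrix is bounded by Assumption 2. By (T2), its sample second moment matrix is consistent in spectral norm. The $\kappa J\times J$ corner of the population cross block has smallest singular value at least $c$. Since $P\succeq P_{\kappa J}$, the first two claims of (i) follow.

The upper bound in Assumption 2 extends to $L^2(x)$ by continuity, so $\|Tr_{\bar J}\|\le C\bar r/\tau_{\bar J}$. By (A.1), the variance of $\|v\|_n^2$ is at most $C\bar r^4/(n\tau_{\bar J}^2)$. Chebyshev's inequality and $\tau_{\bar J}^2/n\to0$ complete (i).

Part (ii) follows from (i), (A.1), and $cK\le\mathrm{tr}P\le K$. For the first coordinate, use $\tau_1^{-2}=1\ge\alpha$.

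For (iii), put $w=\beta_m-\theta_J$ and $v^J=F(\theta-\theta_J)+v$. Then $b^2=\|r_J\|^2+\|w\|^2$, and $\|v^J\|_n\le C\|r_J\|/\tau_J$ by (i). The definition of $\beta_m$ gives

$$Hw=F_J'Pv^J/n+d+d^r,\qquad d^r=\frac1n\sum_iP_{ii}\mathrm{Cov}(p^J(x_i),r_J(x_i)|z_i).$$

Here $\|d\|\le C\alpha$ and $\|d^r\|\le C\alpha\|r_J\|$. Since $\|H^{-1/2}F_J'P\|\le\sqrt n$, part (iii) follows from (A.2).

Multiplying the same equation by $w'$ gives $w'Hw\le(w'Hw)^{1/2}\|v^J\|_n+C\alpha b$. Hence $w'Hw\le\|v^J\|_n^2+C\alpha b$. As $\mu=v^J-F_Jw$, we have $\|P\mu\|_n^2\le2\|v^J\|_n^2+2w'Hw$. Now (A.2) gives (iv). ■

**Lemma 2.** *Let $G$ have $n$ rows and at most $n$ columns, and let $\Gamma$ be symmetric with $\|\Gamma\|\le1$. Let both be functions of $Z$. For a constant $k$, large $n$, and $2\le\nu\le\nu_*$,*

$$|U'G|_\nu\le(\log n)^k(\zeta\|G\|+\|G\|_F),\qquad|U'\Gamma U-\mathrm E_ZU'\Gamma U|_\nu\le(\log n)^k\zeta(\zeta+\|\Gamma\|_F).$$

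**Proof of Lemma 2:** The summands of $U'G$ have norm at most $2\zeta\|G\|$. Their two variance matrices have norms at most $C\|G\|_F^2$ and $\zeta^2\|G\|^2$. So (T2) gives the first bound.

For the diagonal part $\sum_i\Gamma_{ii}(u_iu_i'-\Sigma_i)$ of the second, use (T2) with $\sigma_1=C\zeta^2$ and $\sigma_2=C\zeta\|\Gamma\|_F$. By (T3), the off-diagonal part reduces to $U'G$ with $G=1_{\mathcal I}\Gamma1_{\mathcal I^c}U$. This $G$ has zero rows outside $\mathcal I$, depends only on $Z$ and the observations outside $\mathcal I$, and satisfies $\|G\|_F\le\zeta\|G\|$. Apply the first bound conditionally on those observations, and then apply it again to $G'=U'1_{\mathcal I^c}\Gamma1_{\mathcal I}$. ■

**Lemma 3.** *(i) The matrix $\tilde H=H^{-1/2}\hat HH^{-1/2}$ satisfies $\|\tilde H-I\|\lessapprox\zeta\sqrt{\lambda/n}\le\delta_n$.*

*(ii) For any matrix $M$ that is a function of $Z$, any $2\le\nu\le\nu_*$, and $j=1,2,3$,*

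$$|MH^{-1/2}W_j|_\nu\le C(\|M\|_F+\sqrt\nu\|M\|)/\sqrt n .$$

*(iii) $\hat\beta_m-\beta_m=S+\varrho$, where $\|\varrho\|\le C\tau_J\|H^{1/2}\varrho\|\lessapprox\sqrt{\delta_nR}$.*

**Proof of Lemma 3:** We have $\|PF_JH^{-1/2}\|\le\sqrt n$ and $\|P\|_F^2\le K$. Lemma 2 and (A.2) give

$$\|U'PF_JH^{-1/2}\|+\sqrt\lambda\,\|U'PU-\mathrm E_ZU'PU\|\lessapprox\zeta\sqrt n. \tag{B.1}$$

Expanding $\hat H-H$ proves (i).

For (ii), each term reduces to $n^{-1/2}MG\xi$, where $\xi$ is centered and sub-Gaussian given $G$.

- For $W_1$, take $G=n^{-1/2}H^{-1/2}F_J'P$ and $\xi=\varepsilon$. Here $\|G\|\le1$.
- For $W_2$, symmetrize with independent signs $\sigma_i$ and condition on the regressors. Take $G=n^{-1/2}H^{-1/2}U_J'\mathrm{diag}(P)$ and $\xi_i=\sigma_i\varepsilon_i$.
- For $W_3$, use (T3) and condition on the observations outside $\mathcal I$. Take $G=n^{-1/2}H^{-1/2}U_J'1_{\mathcal I^c}P$ and $\xi=1_{\mathcal I}\varepsilon$.

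In the last two cases, $GG'=H^{-1/2}U_J'\Gamma U_JH^{-1/2}/n$ with $0\preceq\Gamma\preceq I$ and $\Gamma_{ii}\le P_{ii}$. Thus $\mathrm E_ZGG'\preceq I$ and $\|\Gamma\|_F^2\le K$. Lemma 2 and (A.2) give $|GG'-\mathrm E_ZGG'|_\nu\le C(\log n)^k\delta_n$. So $|G|_\nu\le2$ for large $n$, and (T1) proves (ii).

For (iii), put $\psi=\theta-\beta_m$, so that $\|\psi\|\le b$ and $y-\mathcal X_J\beta_m=\mu+U\psi+\varepsilon$. The vector $\mathcal X_J'P(y-\mathcal X_J\beta_m)$ is centered given $Z$. Hence $\hat\beta_m-\beta_m=\hat H^{-1}(W+W_0)$, where

$$nW_0=U_J'P\mu+F_J'PU\psi+(U_J'PU-\mathrm E_ZU_J'PU)\psi .$$

Use Lemmas 2 and 1(iv) for the first term and (B.1) for the other two. This gives

$$\tau_J\|H^{-1/2}W_0\|\lessapprox\frac{\zeta\tau_J}{\sqrt n}(b+\sqrt b)\le\delta_nb+\Big(\delta_n\frac{\tau_J}{\sqrt n}\,b\Big)^{1/2}\le2\sqrt{\delta_nR}.$$

Finally,

$$H^{1/2}\varrho=\tilde H^{-1}H^{-1/2}W_0+(\tilde H^{-1}-I)H^{-1/2}W .$$

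By (ii), $\|H^{-1/2}W\|\lessapprox\zeta/\sqrt n$. By (i), $\tau_J$ times the norm of the last term is therefore $\lessapprox\delta_n\sqrt{\lambda/n}\le\delta_n\sqrt V$. ■

**Lemma 4.** *Let $\tilde\beta$ be the pilot coefficient vector, and put $\hat A=\mathcal X'\tilde D/n$. W.p.a.1, $\Lambda A$ and $\Lambda\hat A$ have norms at most $C/\sqrt n$, and their columns have norms at most $C\zeta/n$. Moreover,*

$$\|\Lambda(\hat A-A)\|\lessapprox\frac{\delta_n}{\zeta\sqrt n},\qquad\|\tilde\beta-\theta\|\lessapprox\bar r+\frac{\delta_n}\zeta,$$

$$\mathcal X'(\tilde g-g)/n=A\varepsilon+\chi,\qquad\|\Lambda\chi\|=O_p(n^{-1/2}+\bar r/\tau_{\bar J}).$$

**Proof of Lemma 4:** Put $Y_0=\bar PF\Lambda^{-1}/\sqrt n$ and $Y_1=\bar P\mathcal X\Lambda^{-1}/\sqrt n$. By Lemma 1, the singular values of $Y_0$ lie in $[c,C]$. By Lemma 2, $\|Y_1-Y_0\|\lessapprox\zeta\tau_{\bar J}/\sqrt n=\delta_n/\zeta$. The left inverses $Y^+=(Y'Y)^{-1}Y'$ are thus bounded, and $\|Y_1^+-Y_0^+\|\lessapprox\delta_n/\zeta$. Now

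$$\sqrt n\Lambda A=Y_0^+,\qquad\sqrt n\Lambda\hat A=Y_1^++\Lambda(\hat Q-I)\Lambda^{-1}Y_1^+,$$

and $\|\Lambda(\hat Q-I)\Lambda^{-1}\|\lessapprox\delta_n/\zeta$. This proves the matrix norm bounds. The column bounds follow from $A=A\bar P$, $\hat A=\hat A\bar P$, and Lemma 1(i).

By (T1), $\|\bar P\varepsilon\|\lessapprox\zeta$. The identity $\tilde\beta-\theta=n^{-1/2}\Lambda^{-1}Y_1^+(v+\bar P\varepsilon)$ then gives the bound on $\tilde\beta-\theta$. Lastly,

$$\chi=(\hat A-A)\bar P\varepsilon+\hat Av-\mathcal X'r/n .$$

After multiplication by $\Lambda$, the first term is $o_p(n^{-1/2})$ and the second has norm at most $C\bar r/\tau_{\bar J}$. The third is centered, with second moment at most $C\sum_j\tau_j^{-2}/n\le C/n$. ■

**Lemma 5.** $\ |(\hat\beta_m-\beta_m)'A\varepsilon-\mathrm{pen}(m)-\Upsilon_m|\lessapprox\sqrt{\delta_n}\,R$.

**Proof of Lemma 5:** We have $\|H^{-1/2}A_{(J)}\|_F\le\|H^{-1/2}\|_F\|A_{(J)}\|\le C\tau_J\sqrt V$. By (T1) and Lemma 3(iii),

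$$|\varrho'A\varepsilon|\le\|H^{1/2}\varrho\|\,\|H^{-1/2}A_{(J)}\varepsilon\|\lessapprox\sqrt{\delta_n}\,R .$$

It remains to compare $S'A\varepsilon-\Upsilon_m$ with the penalty. Put $B=H^{-1}\mathcal X_J'P/n$ and $\hat B=\hat H^{-1}\mathcal X_J'P/n$, with columns $B_i$ and $\hat B_i$. Collecting the summands of $S$ that involve observation $k$ gives

$$S-\mathrm E_kS=B_k\varepsilon_k-\frac1nP_{kk}H^{-1}\pi_k+\frac1nH^{-1}u_{kJ}\sum_{i\ne k}P_{ik}\varepsilon_i .$$

With $w_k=u_{kJ}'H^{-1}A_k\varepsilon_k$, it follows that

$$S'A\varepsilon-\Upsilon_m=\sum_k\varepsilon_k^2B_k'A_k-\frac1n\sum_kP_{kk}\pi_k'H^{-1}A_k\varepsilon_k+\frac1n\sum_{i\ne k}P_{ik}\varepsilon_iw_k. \tag{B.2}$$

Since $\|\pi_k\|\le C$ and $\|A_k\|\le C\tau_J\zeta/n$, (T1) shows that the second term is $\lessapprox\delta_n\lambda/n\le\delta_nV$ in absolute value. For the third, $|w_k|\le C\lambda\tau_J\zeta^2|\varepsilon_k|/n$, so the vector $w$ satisfies $|w|_{\nu_*}\le C\lambda\delta_n$. Conditioning on the observations outside $\mathcal I$ gives $|\varepsilon'1_{\mathcal I}P1_{\mathcal I^c}w|_{\nu_*}\le C\sqrt{\nu_*}\,|w|_{\nu_*}$. By (T3), the third term is also $\lessapprox\delta_nV$.

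Define $\hat A_{(J)}$ and $\hat A_i$ from $\hat A$ as for $A$. Then $\mathrm{pen}(m)=\sum_i\tilde e_i^2\hat B_i'\hat A_i$. We pass from this sum to the first term of (B.2) in three replacements, using $\|\hat B\|_F^2=\mathrm{tr}\hat H^{-1}/n\le CV$ and $\max_i|\varepsilon_i|\lessapprox1$.

First, replace $\tilde e_i$ by $\varepsilon_i$. Put $\Delta=\tilde e-\varepsilon=v-\mathcal X(\tilde\beta-\theta)$. Lemma 4 and (A.1) give $\|\Delta\|_n\lessapprox\bar r+\delta_n/\zeta$ and $\max_i|\Delta_i|\lessapprox\zeta\bar r+\delta_n$. Since $\bar r\le C$,

$$\Big\{\sum_i(\tilde e_i^2-\varepsilon_i^2)^2\Big\}^{1/2}\lessapprox\sqrt n\,(\zeta\bar r+\delta_n/\zeta).$$

By Cauchy–Schwarz, the replacement error is at most this quantity times $\|\hat B\|_F\max_i\|\hat A_i\|$. It is therefore $\lessapprox\delta_n\sqrt V(\bar r+\tau_J/\sqrt n)\le2\delta_nR$.

Second, replace $\hat A_i$ by $A_i$. The error is

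$$\lessapprox\|\hat B\|_F\,\sqrt J\,\tau_J\|\Lambda(\hat A-A)\|\lessapprox\delta_n\sqrt V\,\tau_J/\sqrt n\le\delta_nR .$$

Third, replace $\hat B_i$ by $B_i$. We have $\hat B-B=H^{-1/2}(\tilde H^{-1}-I)H^{-1/2}\mathcal X_J'P/n$. Lemma 3(i) gives $\|\hat B-B\|_F\lessapprox\zeta\sqrt{V\lambda/n}\le\zeta V$. Since $\|A_{(J)}\|_F\le C\tau_J\zeta/\sqrt n$, the error is $\lessapprox\delta_nV$. ■
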